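# When Is Joint Better than Sequential? Distributional Reduction with Many Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reduction (DistR) summarizes data in $\mathbb R^p$ by $n$ weighted prototypes in $\mathbb R^d$, choosing the clusters and their positions in one Gromov–Wasserstein problem. We determine what this gains over performing the two steps in turn, as $n$ grows. Embedding first matches DistR exactly when the shape of a local Hessian is determined by the embedded position. This holds for spectral methods. Among analytic radial neighbor embedding kernels in dimension $d\ge2$, only the Gaussian guarantees it for all inputs of constant degree, and for the Student kernel the gain of DistR is unbounded. Clustering first with k-means loses in the rate, which falls from $n^{-2/d}$ to $n^{-2/p}$. This follows from a sharp trade-off between tight clusters and faithful embeddings, which also shows that the clusters of DistR do not shrink in the input space.

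## 1 Introduction

A large dataset is often inspected through a moderate number of representative points drawn in the plane. Producing such a picture involves two reductions, one in the number of points and one in the dimension.

**Three ways to reduce.** One may embed and then cluster (DR→C), or cluster and then embed (C→DR). Van Assel et al. (2025) proposed a third way, DistR, which minimizes a Gromov–Wasserstein (GW) loss over all $n$-point distributions in $\mathbb R^d$. They found experimentally that it improves on both pipelines. DistR cannot lose on its own objective, but this does not say whether its advantage is substantial or where it comes from. We therefore ask: *for which models, and by how much, is joint reduction better than sequential reduction?*

**The excess loss.** Every method pays at least the loss $J_\infty$ of the best embedding with unlimited prototypes. We compare methods by their excess over $J_\infty$ when $n$ is large. This is the regime of fine summaries, where prototypes greatly outnumber classes.

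**Contributions.** We obtain the following comparison, with formulas for both constants. The last line assumes $K_*>0$.

| Method | Excess over $J_\infty$ |
|---|---|
| DistR | $(K_*+o(1))\,n^{-2/d}$ |
| best DR→C | $(K^{\rm seq}+o(1))\,n^{-2/d}$, with $K^{\rm seq}\ge K_*$ |
| C→DR with k-means | at least a constant times $n^{-2/p}$ |

We characterize equality of the two constants in every dimension and identify the kernels for which it is guaranteed. The results concern global optima of a non-convex problem. They require neither uniqueness of the optimal embedding, nor its continuity, nor quadratic growth of the loss around it.

**Outline.** Section 2 sets up the problem. Section 3 computes the excess of DistR, and Section 4 compares it with both pipelines. All proofs are in the appendix.

**Notations.** We set $s=d/(d+2)$ and $\|h\|_s=(\int h^s\,dz)^{1/s}$. The cone of positive semi-definite $d\times d$ matrices is $\mathbb S_+$. For $H\in\mathbb S_+$ and a finite set $Z\subset\mathbb R^d$, we write $|u|_H^2=u^\top Hu$ and $\operatorname{dist}_H(z,Z)=\min_{z'\in Z}|z-z'|_H$. The unit ball has volume $\omega_d$.

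## 2 Background on Distributional Reduction and Quantization

### 2.1 Distributional Reduction of a Population

Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^p$ with compact support $\mathcal X$, and let $1\le d\le p$. A model consists of a loss $L$ and symmetric similarities $C_X,C_Z$. For $w=(x,z)$ and $w'=(x',z')$ put
$$c(w,w')=L\big(C_X(x,x'),C_Z(z,z')\big).$$
We assume that $C_X$ and $c$ are $C^\infty$ for $x,x'$ near $\mathcal X$.

A *plan* is a compactly supported probability measure $\pi$ on $\mathcal X\times\mathbb R^d$ with first marginal $\mu$. Its loss is $E(\pi)=\iint c\,d\pi\,d\pi$. A bounded map $f$ induces the plan $\pi_f=(\mathrm{id},f)_\#\mu$, with loss $E(f)$. The DistR value is
$$J_n=\inf\{E(\pi):\ \text{the second marginal of }\pi\text{ is supported on at most }n\text{ points}\}.$$
The infimum over all plans is $J_\infty=\lim_nJ_n$. Throughout, we assume:

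- **(A1)** Each $J_n$ with $n<\infty$ is attained with prototypes in a ball that does not depend on $n$.
- **(A2)** Every plan attaining $J_\infty$ is induced by a map.

The maps attaining $J_\infty$ are the *optimal embeddings*. They form a set $\mathcal F$, which is nonempty by weak compactness.

Call $\psi$ a *profile* if it is real-analytic near $[0,\infty)$ and satisfies $\psi(0)=0$, $\psi'>0$, $\psi(\infty)=\infty$ and $\sup_{t>0}\psi(4t)/\psi(t)<\infty$. We write $\varphi(u)=\psi(|u|^2)$. The kernel $e^{-\varphi}$ is Gaussian for linear $\psi$, and is the Student kernel for $\psi(t)=\log(1+t)$.

**Proposition 2.1.** *Assumptions (A1) and (A2) hold in the following models.*

- **(S)** *Spectral methods: $L(a,b)=(a-b)^2$, $C_Z=\langle z,z'\rangle$, and $C_X$ is a positive semi-definite kernel.*
- **(M)** *Squared-distance scaling: $L(a,b)=(a-b)^2$, $C_Z=|z-z'|^2$, and $C_X(x,x)=0$.*
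- **(N)** *Neighbor embedding: $L(a,b)=a\log(a/b)-a+b$, $C_Z=e^{-\varphi(z-z')}$ for a profile $\psi$, $C_X>0$, and $C_X(x,x)\ge1$.*

Results of type (A2) are due to Murray and Pickarski (2024) and, for finite data, to Clark et al. (2024). Appendix A includes a short proof for our models. In (N), a fixed prefactor of the kernel can be absorbed by rescaling $C_X$. Kernels normalized by a sum over the prototypes, which Van Assel et al. use in their t-SNE experiments, are outside our setting.

### 2.2 Optimal Quantization

Let $\nu$ be a finite, compactly supported measure on $\mathbb R^d$ whose absolutely continuous part has density $h$, possibly zero. Zador's theorem (Zador, 1982; Graf and Luschgy, 2000, Theorem 6.2 and §8) states that
$$\lim_n\ n^{2/d}\inf_{|Z|\le n}\int\operatorname{dist}_I(z,Z)^2\,d\nu=Q_d\|h\|_s,\qquad\text{where } Q_d\ge\tfrac d{d+2}\,\omega_d^{-2/d}.\tag{1}$$

## 3 The Cost of Joint Reduction

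**A metric for each sample.** For a plan $\pi$, let
$$V_\pi(x,z)=\int c\big((x,z),w'\big)\,d\pi(w').$$
This is the cost of placing $x$ at $z$ while the other samples stay fixed, called the marginal problem by Murray and Pickarski (2024). If $f\in\mathcal F$, then $f(x)$ minimizes $V_{\pi_f}(x,\cdot)$ for almost every $x$. Hence
$$H(x)=\nabla_z^2V_{\pi_f}(x,f(x))\in\mathbb S_+ .$$
Moving $x$ to a nearby prototype $z$ costs about $|z-f(x)|^2_{H(x)}$. Two samples embedded at the same place may carry different matrices, and may then prefer different prototypes.

**One codebook for many metrics.** For a finite, compactly supported measure $\rho$ on $\mathbb S_+$, define
$$q(\rho)=\inf_{n\ge1}\ \inf_{|Z|\le n}\ n^{2/d}\int_{[0,1]^d}\int\operatorname{dist}_H(z,Z)^2\,d\rho(H)\,dz .$$
Let $h$ be the density of the absolutely continuous part of $f_\#\mu$, and let $\rho_z$ be the law of $H(x)$ given $f(x)=z$. Set
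$$K(f)=\big\|\,h(z)\,q(\rho_z)\big\|_s .\tag{2}$$

**Theorem 3.1.** *The minimum $K_*=\min_{f\in\mathcal F}K(f)$ is attained, and*
$$\lim_{n\to\infty}n^{2/d}(J_n-J_\infty)=K_* .$$
*Every weak limit point of the optimal plans in (A1) is induced by an $f\in\mathcal F$ with $K(f)=K_*$.*

For PCA with top eigenvalues $\lambda_1,\dots,\lambda_d$, the constant is $K(f)=2Q_d(\lambda_1\cdots\lambda_d)^{1/d}\|h\|_s>0$.

The upper bound assigns each $x$ to its nearest prototype in a metric close to $H(x)$. Thus, to leading order, the only information about a sample that DistR needs beyond its position is one $d\times d$ matrix.

The lower bound is harder, because DistR solutions might approach $\mathcal F$ much more slowly than $n^{-1/d}$. We therefore expand the loss around the $n$-point solution itself. Releasing the samples from their prototypes lowers the loss by about $K_*n^{-2/d}$, and the released plan still costs at least $J_\infty$.

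**Related work.** Mémoli et al. (2018) and Beier and Eckstein (2026) study GW quantization with an unconstrained target similarity. The latter determine the order $n^{-2/p}$ of the loss for Euclidean inputs. That problem has no embedding step and its limiting loss is zero, so the comparison studied here does not arise. Sequential use of PCA and k-means has long been criticized under a different objective (De Soete and Carroll, 1994).

Zador formulas for a matrix that is a function of the source point appear in Li et al. (1999) and Boutoille and Pagès (2026). Hessians of a task loss play this role in Zou et al. (2023). Codebooks shared by several metrics are studied, in the limit of high dimension, by Martinian et al. (2008) and Harbuzova et al. (2026). In these works the distortion is given in advance, whereas in DistR it depends on the unknown plan. Liu et al. (2025) use per-sample Hessians to assess the reliability of neighbor embeddings.

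## 4 Comparison with Sequential Pipelines

### 4.1 Embedding First

A *DR→C pipeline* based on $f\in\mathcal F$ is a sequence of maps $T_n:\mathbb R^d\to\mathbb R^d$, each taking at most $n$ values in a fixed bounded set, such that
$$\|T_n\circ f-f\|_{L^2(\mu)}=O(n^{-1/d}).$$
This covers k-means on the embedded points and every other quantizer of the same order of accuracy. It also allows the prototypes to be refitted at that scale. The essential restriction is that the cluster of $x$ depends only on $f(x)$.

Let $\bar H(z)$ be the mean of $\rho_z$, and define
$$K^{\rm seq}(f)=Q_d\Big\|h\,(\det\bar H)^{1/d}\Big\|_s,\qquad K^{\rm det}(f)=Q_d\Big\|h\int(\det H)^{1/d}\,d\rho_z(H)\Big\|_s .$$

**Theorem 4.1.** *Let $f\in\mathcal F$.*

1. *The infimum of $\liminf_n n^{2/d}\big(E(T_n\circ f)-J_\infty\big)$ over DR→C pipelines is $K^{\rm seq}(f)$. The same holds with $\limsup$.*
2. *We have $K(f)\le K^{\rm seq}(f)$. Equality holds if and only if $\rho_z$ is carried by the scalar multiples of $\bar H(z)$ for almost every $z$ with $h(z)\det\bar H(z)>0$.*
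3. *We have $K^{\rm det}(f)\le K(f)\le\Gamma(2+2/d)\,K^{\rm det}(f)$.*

The pipeline averages the Hessians before taking the determinant. DistR averages afterwards, up to a factor that is at most $2$ in the plane and tends to $1$ as $d$ grows. The gain of joint reduction is therefore measured by the gap in Minkowski's determinant inequality.

We next determine which models have such a gap. An input has *constant degree* if $\int C_X(x,x')\,d\mu(x')$ does not depend on $x$. This is the population form of a doubly stochastic affinity, up to scale.

**Theorem 4.2.**

1. *We have $K(f)=K^{\rm seq}(f)$ for all $f\in\mathcal F$ in each of these cases: $d=1$; model (S); model (N) with a Gaussian kernel and constant degree.*
2. *Let $p\ge d\ge2$. For every non-Gaussian kernel in model (N), there are $\gamma>1$ and an input $(\mu,C_X)$ of constant degree such that $K^{\rm seq}(f)\ge\gamma K_*>0$ for all $f\in\mathcal F$.*
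3. *For the Student kernel, $\gamma$ can be taken arbitrarily large.*

The examples have a simple mechanism. A sample attracted equally by two clusters sits between them. With a heavy-tailed kernel, it can slide along the segment joining them at very little cost. Where two such segments cross, samples at the same position have different cheap directions. DistR can exploit these directions, while a clustering of the embedded points cannot see them.

### 4.2 Clustering First

A *scheme* consists of a label $k\in\{1,\dots,n\}$, jointly distributed with $x\sim\mu$, and prototypes $z_1,\dots,z_n$. Its excess $\Delta$ and its cluster radius $r$ in the input space are given by
$$\Delta=E\big(\mathrm{Law}(x,z_k)\big)-J_\infty,\qquad r^2=\mathbb E\,\big|x-\mathbb E[x\mid k]\big|^2 .$$

**Theorem 4.3.** *Suppose $K_*>0$. For every $R>0$ there is $\kappa>0$ such that all schemes with $\max_k|z_k|\le R$ satisfy*
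$$n\,\Delta^{d/2}\,r^{\,p-d}\ \ge\ \kappa .$$
*If some optimal embedding is Lipschitz, as in PCA, the inequality is sharp. For all $0<a\le b\le1$ there is then a scheme with $\Delta=O(a^2)$, $r=O(b)$ and $n=O(a^{-d}b^{d-p})$.*

Let $p>d$. Optimal k-means clusters in the input space have $r=O(n^{-1/p})$. Their excess is therefore at least of order $n^{-2/p}$, wherever their prototypes are placed in the ball. More generally, any clustering with $r\to0$ is worse than DistR by an unbounded factor.

Conversely, DistR has $\Delta=O(n^{-2/d})$, so its radius $r$ stays bounded away from zero. Adding prototypes does not make its clusters homogeneous in the input space.

## 5 Conclusion

With many prototypes, DistR improves on clustering first in the rate. It improves on embedding first only in the constant, and exactly when samples at the same position have differently shaped Hessians. For spectral methods, and for Gaussian kernels with constant degree, a suitable clustering of a suitable optimal embedding is asymptotically as good. For the Student kernel it can be worse by any factor.

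These statements concern optimal values of the GW objective as $n\to\infty$. They do not address label recovery, local solvers or small $n$. Extending them to normalized kernels remains open.

# Appendix

**Outline of the appendix.** Appendix A gives optimality conditions and proves Proposition 2.1. Appendix B develops quantization with sample-dependent metrics. Appendices C and D prove the results of Sections 3 and 4.

## A Proofs of Results in Section 2

### A.1 Optimality conditions

For any two plans,
$$E(\pi')-E(\pi)=2\int V_\pi\,d(\pi'-\pi)+\iint c\,d(\pi'-\pi)^{\otimes2}.\tag{3}$$
If $\pi$ attains $J_\infty$, testing against $(1-t)\pi+t\pi'$ shows that the linear term is nonnegative. Hence $z$ minimizes $V_\pi(x,\cdot)$ at every $(x,z)\in\operatorname{supp}\pi$. Otherwise, moving the mass near $(x,z)$ to a better position would make that term negative.

Put $B=\nabla_z\nabla_{z'}c$ and $\mathcal B_\pi(v)=\iint v(w)^\top B(w,w')v(w')\,d\pi\,d\pi$. By Taylor's formula, moving each $(x,z)$ to $(x,z+\tau v(x,z))$ changes $E(\pi)$ by
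$$2\tau\int\nabla_zV_\pi\cdot v\,d\pi+\tau^2\int v^\top\nabla_z^2V_\pi\,v\,d\pi+\tau^2\mathcal B_\pi(v)+O(\tau^3).\tag{4}$$
The remainder is uniform over plans in a fixed compact set and fields with a fixed bound. For $f\in\mathcal F$ the first term vanishes. By density of bounded fields,
$$\int|v|_H^2\,d\mu+\mathcal B_{\pi_f}(v)\ge0\qquad\text{for all }v\in L^2(\mu;\mathbb R^d).\tag{5}$$
The form $\mathcal B_{\pi_f}$ has a bounded kernel, so it is continuous along weakly convergent sequences in $L^2$.

### A.2 Proof of Proposition 2.1

*Model (S).* Fix the assignment of samples to prototypes, with weights $a_k>0$. Let $\bar C$ be the positive semi-definite matrix of block averages of $C_X$. The loss is a constant plus $\sum a_ka_l(\bar C_{kl}-\langle z_k,z_l\rangle)^2$. A weighted spectral truncation minimizes it and has Gram matrix $\preceq\bar C$. We may thus assume $|z_k|^2\le\max|C_X|$, and weak compactness gives (A1).

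Now let $\pi$ attain $J_\infty$. On $L^2(\pi)$, the kernel $C_X$ has the same nonzero eigenvalues as on $L^2(\mu)$, with bounded eigenfunctions depending only on $x$. By the Eckart–Young theorem, the kernel $\langle z,z'\rangle$ is a spectral truncation of it. Its range is spanned by the coordinates of $z$, which are therefore functions of $x$. This is (A2).

*Models (M) and (N).* Set $\varphi(u)=|u|^4$ in (M). In both models $c\ge0$, and for some $\beta\ge1$,
$$\varphi(z-z')/\beta-\beta\le c\le\beta\big(1+\varphi(z-z')\big),\qquad\varphi(u+u')\le\beta\big(\varphi(u)+\varphi(u')\big).$$
A constant map has loss at most $\beta$, so it suffices to consider plans with $E(\pi)\le\beta$. After a translation, such a plan satisfies $\int\varphi(z)\,d\pi\le2\beta^2$.

Let $\varphi_R$ be the value of $\varphi$ at radius $R$, and let $b=\pi(|z|>R)$. For large $R$ we have $b\le1/2$. Moving this mass to $z=0$ does not increase the number of prototypes. Since $\varphi(z-z')\ge\varphi_R/\beta-\varphi(z')$ for $|z|>R$, the move changes $E$ by at most $b\,(O_\beta(1)-\varphi_R/\beta^2)$. For large $R$ this is negative unless $b=0$, which proves (A1). It also places every optimal embedding, after translation, in a ball depending only on $\beta$ and $\varphi$.

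Suppose $\pi$ attains $J_\infty$ and is not induced by a map. Draw $z,\tilde z$ independently from $\pi(\cdot\mid x)$. The support of the law of $(x,z,\tilde z)$ contains a point $(x_0,z_0,z_1)$ with $z_0\ne z_1$. Replace $z$ by $\tilde z$ on a small neighborhood of this point, of mass $b>0$. The linear term in (3) vanishes, since both positions minimize $V_\pi(x,\cdot)$. With $w_i=(x_0,z_i)$, the quadratic term is
$$b^2\big[c(w_0,w_0)+c(w_1,w_1)-2c(w_0,w_1)+o(1)\big].$$
This is negative in (M). It is also negative in (N), because $at+e^{-t}>1$ for $a\ge1$ and $t>0$. This contradiction proves (A2). ∎

## B Quantization with Sample-Dependent Metrics

A *marked measure* is a finite, compactly supported measure $m$ on $\mathbb R^d\times\mathbb S_+$. We call its coordinates the position $z$ and the mark $H$. Define $K(m)$ by (2), using the density of the absolutely continuous part of the positions and the conditional law of the marks. Put
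$$e_n(m)=\inf_{|Z|\le n}\int\operatorname{dist}_H(z,Z)^2\,dm .$$

**Proposition B.1.** *We have $n^{2/d}e_n(m)\to K(m)$. The functional $K$ is nondecreasing and positively homogeneous in the marks. For measures with positions in a fixed cube,*
$$K(m)^s\le K(m+m')^s\le K(m)^s+C\Big(\int(\det H)^{1/d}\,dm'\Big)^s.\tag{6}$$

*Proof.* We adapt the proof of (1) in Graf and Luschgy (2000).

*Random codebooks.* Let the positions lie in a cube $P$. Draw $n$ independent uniform points in a slightly larger concentric cube $P'$, and replace each mark $H$ by $H+\varepsilon I$. For $t$ below a fixed threshold, the ellipsoid of squared radius $t$ about any $z\in P$ lies in $P'$. The squared distance then exceeds $t$ with probability at most
$$\exp\big(-n\,\omega_d\,t^{d/2}\det(H+\varepsilon I)^{-1/2}/|P'|\big).$$
Larger values of $t$ contribute an exponentially small amount. Integrate in $t$, then let $\varepsilon\to0$ and $P'\to P$. This gives
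$$\limsup_n n^{2/d}e_n(m)\le\Gamma(1+2/d)\,(|P|/\omega_d)^{2/d}\int(\det H)^{1/d}\,dm.\tag{7}$$

*Uniform positions.* For $m=\mathrm{Leb}_{[0,1]^d}\otimes\rho$, tiling gives $e_{k^dn}\le k^{-2}e_n$. Since $e_n$ is nonincreasing, $n^{2/d}e_n$ converges to its infimum $q(\rho)$.

*Subadditivity.* We have $e_{n+n'}(m+m')\le e_n(m)+e_{n'}(m')$, and Hölder's inequality gives
$$\inf\Big\{\sum_i a_it_i^{-2/d}:\ t_i>0,\ \sum_it_i=1\Big\}=\Big(\sum_ia_i^s\Big)^{1/s}.\tag{8}$$
Together with (7), these prove (6) with $K$ replaced by either $\liminf n^{2/d}e_n$ or $\limsup n^{2/d}e_n$. They also give $q(\rho+\rho')^s\le q(\rho)^s+q(\rho')^s$. Integrating this in $z$, and using (7) and Jensen's inequality, proves (6) for $K$ itself. By (1), none of the three functionals changes when a measure with singular positions is added. All three are monotone and homogeneous in the marks.

*Step measures.* Let $m=\sum_i\mathrm{Leb}_{P_i}\otimes\rho_i$ for finitely many cubes with disjoint interiors. Put $a_i=|P_i|^{1/s}q(\rho_i)$. Quantizing the cubes separately and using (8) gives the upper bound.

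For the lower bound, take $|Z|\le n$. Let $Z_i$ consist of the points of $Z$ interior to $P_i$ and a net of $\partial P_i$ with mesh $n^{-1/d}/\log n$. Then $\sum|Z_i|\le n+o(n)$. A segment leaving $P_i$ crosses its boundary, so
$$\operatorname{dist}_H(z,Z_i)\le\operatorname{dist}_H(z,Z)+o(n^{-1/d})\qquad\text{uniformly for }z\in P_i .$$
The cost of $Z_i$ on $P_i$ is at least $a_i|Z_i|^{-2/d}$. The triangle inequality in $L^2(m)$ and (8) give the lower bound.

*General measures.* Discard the singular positions and the marks with $\det H<\varepsilon$. The remaining marks lie in a compact set of positive definite matrices. Round them, within a factor $1+\varepsilon$, to finitely many values. Then approximate the position density of each value in $L^1$ by a step function, comparing the two densities through their minimum. By (6) and homogeneity, these operations change all three functionals by arbitrarily little. ∎

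We record three consequences. First, $K$ is continuous in total variation among measures carried by a fixed compact set. Second, replacing $H$ by $H+\varepsilon I$ changes $K(m)$ by $o(1)$ as $\varepsilon\to0$, as one sees by treating marks of small determinant with (6) and the others by homogeneity.

Third, suppose $m$ has finitely many marks, all positive definite. For each $\varepsilon>0$ there is $\Theta$ such that all sequences with $|Z_n|\le n$ satisfy
$$\liminf_n\int\min\big\{n^{2/d}\operatorname{dist}_H(z,Z_n)^2,\ \Theta\big\}\,dm\ \ge\ (1+\varepsilon)^{-2/d}K(m).\tag{9}$$
Indeed, adding a grid of at most $\varepsilon n$ points to $Z_n$ brings every squared distance below $\Theta n^{-2/d}$, and Proposition B.1 applies to the enlarged codebook.

**Lemma B.2.** *Let $\bar H=\int H\,d\rho$. Then*
$$Q_d\int(\det H)^{1/d}d\rho\ \le\ q(\rho)\ \le\ \Gamma(2+2/d)\,Q_d\int(\det H)^{1/d}d\rho .$$
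*Moreover, $q(\rho)\le Q_d(\det\bar H)^{1/d}$. If $\bar H\succ0$, equality holds in this last bound exactly when $\rho$ is carried by the multiples of $\bar H$.*

*Proof.* Apply Proposition B.1 to a linear image of the unit cube. This shows that, for invertible $A$, the change of marks $H\mapsto A^\top HA$ multiplies $q$ by $|\det A|^{2/d}$. Hence $q(\delta_H)=Q_d(\det H)^{1/d}$, the singular case following from (7).

As an infimum of linear functionals, $q$ is concave, which gives the lower bound. The upper bound follows from (7) and (1). Exchanging the minimum over prototypes with the integral over marks gives $q(\rho)\le q(\delta_{\bar H})$, with equality when all marks are multiples of $\bar H$.

It remains to prove strict inequality otherwise. Then $d\ge2$, and we may assume $\bar H=I$. Averaging $\rho$ over orthogonal conjugations cannot decrease $q$, so we may also assume that $\rho$ is invariant under them. For finite $Z$, define the gain
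$$\Xi_Z(z)=\operatorname{dist}_I(z,Z)^2-\int\operatorname{dist}_H(z,Z)^2\,d\rho\ \ge0 .$$
Suppose $z$ has two distinct Euclidean nearest points $z-a$ and $z-b$, with $a\ne-b$. Then $a-b$ and $a+b$ are nonzero and orthogonal, and
$$\Xi_Z(z)\ge|a|^2-\int\min\{|a|_H^2,|b|_H^2\}\,d\rho=\tfrac12\int\big|(a-b)^\top H(a+b)\big|\,d\rho>0.\tag{10}$$
Positivity follows from invariance, because a non-scalar symmetric matrix has a nonzero off-diagonal entry in some orthonormal basis.

We now make this gain uniform. Fix an integer $\ell$ with $d\ell^2/12>8Q_d$. By (1), there are sets $Z$ of $(k\ell)^d$ points whose mean squared distance over $[0,k\ell]^d$ is $Q_d+o(1)$ as $k\to\infty$. Split this cube into $k^d$ cubes of side $\ell$.

For large $k$, at least three quarters of these cubes $P$ have mean squared distance at most $8Q_d$. For such a cube, all nearest prototypes lie within $D=\sqrt{8Q_d}+2\ell\sqrt d$ of its center. Let $Z_P$ be the set of prototypes in that ball. Each prototype lies in a bounded number of these balls. Hence, for some $N$ independent of $k$, at least half of the cubes satisfy both the distance bound and $|Z_P|\le N$. On them, $\Xi_Z\ge\Xi_{Z_P}$.

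The $N$-tuples in the closed ball that satisfy the distance bound form a compact family, with repetitions allowed. The integral $\int_P\Xi$ is continuous on this family. It is also positive. A single point has mean squared distance at least $d\ell^2/12$, so no Voronoi cell contains $P$. Some facet therefore meets the interior of $P$ in a set of dimension $d-1\ge1$, and this set contains a point where (10) applies.

The integral thus has a positive minimum $\kappa$. Rescaling to the unit cube gives $q(\rho)\le Q_d-\kappa/(2\ell^d)$. ∎

## C Proof of Theorem 3.1

### C.1 Upper bound

**Lemma C.1.** *Let $f\in\mathcal F$ and $\varepsilon>0$. Let $\hat H(x)$ be measurable with finitely many values, all positive definite. For large $n$ there are maps $g_n$ with at most $n$ values, depending only on $(f(x),\hat H(x))$, such that $\|g_n-f\|_\infty=O(n^{-1/d})$ and*
$$\limsup_n n^{2/d}\int|g_n-f|_{\hat H}^2\,d\mu\le(1+\varepsilon)K\big((f,\hat H)_\#\mu\big),$$
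$$E(g_n)-J_\infty=\int|g_n-f|_H^2\,d\mu+o(n^{-2/d}).$$

*Proof.* Fix a small $\eta>0$. Let $Z_n$ be the union of three sets:

- an asymptotically optimal codebook of size $\lfloor(1-2\eta)n\rfloor$ for $(f,\hat H)_\#\mu$;
- a grid of at most $\eta n$ points in an open cube $P$ containing the range of $f$;
- an optimal Euclidean codebook of size $\lfloor\eta n\rfloor$ for the singular part of $f_\#\mu$.

Let $g_n(x)$ be a point of $Z_n$ nearest to $f(x)$ in the metric $\hat H(x)$. Put $\tau=n^{-1/d}$. The grid makes $u_n=(g_n-f)/\tau$ uniformly bounded, and Proposition B.1 gives the first estimate. By (4), the second follows once we show that $u_n\to0$ weakly in $L^2(\mu)$.

Let $N$ be a Lebesgue-null set carrying the singular part. By (1), $u_n\to0$ in $L^2$ on $f^{-1}(N)$. Let $A$ be a Borel set disjoint from $f^{-1}(N)$ on which $\hat H=H_0$ is constant. Then $f_\#(\mu|_A)$ has a density $h_A$. With $D_n=\operatorname{dist}_{H_0}(\cdot,Z_n)^2$,
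$$H_0\int_Au_n\,d\mu=-\frac1{2\tau}\int\nabla D_n(z)\,h_A(z)\,dz .$$
On $P$, the gradients $\nabla D_n/\tau$ are uniformly bounded and $D_n/\tau\to0$ uniformly. Approximate $h_A$ in $L^1$ by functions in $C_c^\infty(P)$ and integrate by parts. The right side tends to zero. ∎

Choose $H\preceq\hat H\preceq H+\varepsilon I$ and let $\varepsilon\to0$. This gives
$$\limsup_n n^{2/d}(J_n-J_\infty)\le\inf_{f\in\mathcal F}K(f).\tag{11}$$

### C.2 Releasing the samples

For $a\in\mathbb R^d$ and $A\in\mathbb S_+$, let
$$\Lambda_M(a,A)=\max_{|v|\le M}\big(2a\cdot v-|v|_A^2\big)\ \ge0 .$$
Fix $f\in\mathcal F$ and write $V=V_{\pi_f}$. Let $H_+(x,z)$ be the positive part of $\nabla_z^2V(x,z)$.

**Lemma C.2.** *Let $\pi_n\to\pi_f$ weakly, where the plans $\pi_n$ are carried by a fixed compact set. Let $\tau_n\to0$, and suppose that $D_n=(E(\pi_n)-J_\infty)/\tau_n^2$ is bounded. For all $M,\eta>0$ there are smooth fields $G_n\to\nabla_zV$ in $C^1_{\rm loc}$ such that, for large $n$,*
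$$D_n\ge\int\Lambda_M(G_n/\tau_n,\,H_+)\,d\pi_n-\eta .$$

*Proof.* Approximate $B$ uniformly on the compact set by a polynomial kernel. The quadratic form of that kernel involves only finitely many moments of $v$. There is therefore a matrix $\Phi(w)$ of polynomials, independent of $n$, such that
$$\mathcal B_{\pi_n}(v)\le\Big|\int\Phi v\,d\pi_n\Big|^2+\eta/2\qquad\text{whenever }|v|\le M .$$
Also, $V_{\pi_n}\to V$ locally uniformly with all derivatives. Move each point by $-\tau_nv$. The resulting plan costs at least $J_\infty$. With $a_n=\nabla_zV_{\pi_n}/\tau_n$, formula (4) gives, for large $n$,
$$D_n+\eta\ \ge\ \sup_{|v|\le M}F_n(v),\qquad F_n(v)=\int\big(2a_n\cdot v-|v|_{H_+}^2\big)\,d\pi_n-\Big|\int\Phi v\,d\pi_n\Big|^2 .$$

The functional $F_n$ is concave and continuous on a closed, bounded, convex subset of $L^2(\pi_n)$. It thus has a maximizer $v_n$. Put $\theta_n=\int\Phi v_n\,d\pi_n$. The functional
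$$F_n(v)+\Big|\int\Phi v\,d\pi_n-\theta_n\Big|^2=\int\big(2(a_n-\Phi^\top\theta_n)\cdot v-|v|_{H_+}^2\big)\,d\pi_n+|\theta_n|^2$$
is concave, and has the same value and derivative as $F_n$ at $v_n$. So $v_n$ maximizes it too. Maximizing pointwise yields
$$D_n+\eta\ \ge\ \int\Lambda_M(a_n-\Phi^\top\theta_n,\,H_+)\,d\pi_n+|\theta_n|^2 .$$
In particular, $\theta_n$ is bounded. Take $G_n=\nabla_zV_{\pi_n}-\tau_n\Phi^\top\theta_n$. ∎

Call a point of $\operatorname{supp}\pi_f$ *regular* if $\nabla_z^2V\succ0$ and $\nabla_x\nabla_zV$ has rank $d$ there.

Only regular points contribute to $K(f)$. Singular Hessians do not contribute, by (6). The remaining support is covered by countably many smooth graphs of solutions of $\nabla_zV=0$. The non-regular points on these graphs are critical points of the corresponding maps, so their positions form a null set by Sard's theorem.

**Lemma C.3.** *Let $(x_0,z_0)$ be regular, with Hessian $H_0$ of least eigenvalue $\lambda$, and let $0<\varepsilon<1/3$. There are open balls $U\ni x_0$ and $W\ni z_0$, with $\|\nabla_z^2V-H_0\|\le\varepsilon\lambda/2$ on $U\times W$, that have the following property. For any smooth $G_n\to\nabla_zV$ in $C^1_{\rm loc}$, there are maps $f_n:U\to W$, for large $n$, such that:*

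*(a) For all $\tau,M>0$ and $(x,z)\in U\times W$,*
$$\Lambda_M(G_n/\tau,H_+)\ge(1-3\varepsilon)\min\big\{|z-f_n(x)|_{H_0}^2/\tau^2,\ \lambda M^2\big\}.$$

*(b) For a fixed set $I$ of $p-d$ coordinates, the maps $x\mapsto(f_n(x),x_I)$ are uniformly bi-Lipschitz.*

*(c) For every Borel set $S\subset U\cap f^{-1}(W)$, we have $(f_n)_\#(\mu|_S)\to f_\#(\mu|_S)$ in total variation.*

*Proof.* Let $f_\infty$ be the local solution of $\nabla_zV(x,\cdot)=0$. Its derivative at $x_0$ has rank $d$. We can therefore choose $I$, $W$ and $U$ so that the Hessian bound holds, $f_\infty(\bar U)\subset W$, and the derivative of $(f_\infty,x_I)$ is close to a fixed invertible matrix on $\bar U$. Then $f=f_\infty$ holds $\mu$-almost everywhere on $U\cap f^{-1}(W)$.

For large $n$, we have $\|\nabla_zG_n-H_0\|\le\varepsilon\lambda$ on $U\times W$. The map $z\mapsto z-H_0^{-1}G_n(x,z)$ is then a contraction, and it moves $f_\infty(x)$ by $o(1)$. Its fixed point $f_n(x)$ converges uniformly to $f_\infty(x)$. Implicit differentiation gives convergence in $C^1$, and hence (b).

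Next consider a continuous density with compact support in $U$. By the change of variables formula and Scheffé's lemma, its images under $(f_n,x_I)$ converge in total variation. Approximation in $L^1$ and projection on the first $d$ coordinates give (c).

For (a), put $u=(z-f_n(x))/\tau$. Then $G_n/\tau=\tilde Hu$ with $\|\tilde H-H_0\|\le\varepsilon\lambda$. Test $\Lambda_M$ with $v=tu$, where $t=\min\{1,M/|u|\}$. The value is at least $(1-3\varepsilon)\,t\,|u|_{H_0}^2$. If $t<1$, then $t|u|_{H_0}^2\ge\lambda M^2$. ∎

For $S$ as in (c) and plans $\pi_n\to\pi_f$, we also have
$$\pi_n(x\in S,\ z\notin W)\to0.\tag{12}$$
Indeed, all these plans have first marginal $\mu$. Approximating $\mathbf 1_S$ in $L^1(\mu)$ by continuous functions shows that their restrictions to $S\times\mathbb R^d$ converge weakly. The limiting positions lie in the open set $W$.

### C.3 Lower bound

Let $\pi_n$ be optimal plans as in (A1), with prototype sets $Z_n$, and put $\tau_n=n^{-1/d}$. Every subsequence has a further subsequence that converges weakly. By (A2), its limit is $\pi_f$ for some $f\in\mathcal F$. By (11), Lemma C.2 applies along it.

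Fix $\varepsilon\in(0,1/3)$. Cover the regular points by countably many sets $U_j\times W_j$ from Lemma C.3, with matrices $H_j$ and least eigenvalues $\lambda_j$. Choose disjoint sets $S_j\subset U_j\cap f^{-1}(W_j)$ that cover the corresponding samples. Keep the first $N$ of them, and let
$$m=\sum_{j\le N}f_\#(\mu|_{S_j})\otimes\delta_{H_j}.$$
Take $\Theta$ from (9), then $M$ with $\lambda_jM^2\ge\Theta$ for all $j\le N$, and finally any $\eta>0$. Lemma C.2, Lemma C.3(a) and (12) give
$$D_n\ge(1-3\varepsilon)\sum_{j\le N}\int_{S_j}\min\big\{n^{2/d}\operatorname{dist}_{H_j}(f_{n,j}(x),Z_n)^2,\ \Theta\big\}\,d\mu-\eta-o(1).$$
The integrands are bounded, so Lemma C.3(c) lets us replace $f_{n,j}$ by $f$ at a cost $o(1)$. By (9),
$$\liminf D_n\ge(1-3\varepsilon)(1+\varepsilon)^{-2/d}K(m)-\eta .$$
On $S_j$ we have $H\preceq(1+\varepsilon)H_j$. Let $\eta\to0$, then $N\to\infty$ using (6), and then $\varepsilon\to0$. We obtain $\liminf D_n\ge K(f)$. Together with (11), this proves all assertions of the theorem. ∎

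## D Proofs of Results in Section 4

### D.1 Proof of Theorem 4.1

Items 2 and 3 follow by applying Lemma B.2 at each $z$. For item 1, put $\nu=f_\#\mu$ and note that $K^{\rm seq}(f)=K((\mathrm{id},\bar H)_\#\nu)$.

*Upper bound.* Apply Lemma C.1 with $\hat H$ a function of $f(x)$ satisfying $\bar H\preceq\hat H\preceq\bar H+\varepsilon I$. Then $g_n$ is a function of $f$ and defines a pipeline. Conditioning on $f$ gives
$$\int|g_n-f|_H^2\,d\mu=\int|g_n-f|_{\bar H\circ f}^2\,d\mu\le\int|g_n-f|^2_{\hat H}\,d\mu.$$
Now let $\varepsilon\to0$.

*Lower bound.* Take any pipeline. Put $\tau=n^{-1/d}$ and $u_n(z)=(T_n(z)-z)/\tau$, and let $Z_n$ be the range of $T_n$. Pass to a subsequence realizing the lower limit, along which $u_n\to u$ weakly in $L^2(\nu)$. The truncations $\tilde u_n=u_n\mathbf 1\{|u_n|\le\tau^{-1/2}\}$ have the same weak limit.

Apply (3) with $\pi=\pi_f$ and $\pi'=\pi_{T_n\circ f}$. The integrand $V(x,T_nf(x))-V(x,f(x))$ of the linear term is nonnegative. We discard it where $|u_n|>\tau^{-1/2}$ and expand it elsewhere. The linear term is thus at least $\tau^2\int|\tilde u_n|_{\bar H}^2\,d\nu-O(\tau^{5/2})$.

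The quadratic term equals $\tau^2\iint u_n(f(x))^\top B_n(x,x')\,u_n(f(x'))\,d\mu\,d\mu$, where $B_n$ averages $B$ along the two displacement segments. These kernels are uniformly bounded and converge in measure. The term is therefore $\tau^2(\mathcal B_{\pi_f}(u\circ f)+o(1))$. Weak convergence and (5) now give
$$\liminf\frac{E(T_n\circ f)-J_\infty}{\tau^2}\ \ge\ \liminf\int|\tilde u_n-u|_{\bar H}^2\,d\nu .$$

Choose a simple function $\bar u$ within $\varepsilon$ of $u$ in $L^2(\nu)$. Discard the singular part of $\nu$ and the set where $\det\bar H<\varepsilon$. Split the rest into finitely many sets $A_j$ on which $\bar u=b_j$ is constant and $H_j\preceq\bar H\preceq(1+\varepsilon)H_j$. For $z\in A_j$ outside a set of vanishing mass,
$$|\tilde u_n-\bar u|_{\bar H}^2\ \ge\ \min\big\{\operatorname{dist}_{H_j}(z+\tau b_j,Z_n)^2/\tau^2,\ \Theta\big\}.$$
Translation is continuous in $L^1$, so removing the shifts $\tau b_j$ changes the integral by $o(1)$. Apply (9) to $\sum_j\nu|_{A_j}\otimes\delta_{H_j}$. Letting $\varepsilon\to0$, with (6) and the triangle inequality in $L^2$, gives the lower bound $K^{\rm seq}(f)$. ∎

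### D.2 Proof of Theorem 4.2

For $d=1$, the criterion of Theorem 4.1 holds trivially. In (S), the matrix $H=2\int ff^\top d\mu$ is constant. For $\psi(t)=\alpha t$ and constant degree $D$,
$$H(x)=2\alpha D\,I+\nabla^2\big(e^{-\varphi}*f_\#\mu\big)(f(x))$$
is a function of $f(x)$. This proves item 1. Items 2 and 3 follow from one construction.

**Step 1: a sample between two anchors.** For $a>0$ and $i\le d$, let $F_i(z)=\varphi(z-ae_i)+\varphi(z+ae_i)$. Then
$$\nabla^2F_i(0)=4\psi'(a^2)\,I+8a^2\psi''(a^2)\,e_ie_i^\top .$$
Call $a$ *good* if $0$ is the unique minimizer of $F_i$ and this Hessian is positive definite.

All small $a$ are good. Indeed, $F_i(z)>F_i(0)$ for $|z|>2a$, while $F_i$ is even and strongly convex on $|z|\le2a$. If $\psi$ is not linear, analyticity provides a good $a$ with $\psi''(a^2)\ne0$.

For the Student kernel,
$$F_i(z)=\log\Big((1+a^2)^2+|z|^4+2(1-a^2)z_i^2+2(1+a^2)\sum_{j\ne i}z_j^2\Big).$$
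So every $a<1$ is good, and $\nabla^2F_i(0)\to2(I-e_ie_i^\top)$ as $a\to1$.

Fix a good $a$ with $\psi''(a^2)\ne0$, and let $\mathcal A=\{\pm ae_j:j\le d\}$ be the set of anchors. Define
$$W_i(z)=A\,F_i(z)+\sum_{\zeta\in\mathcal A}\big(\varphi+e^{-\varphi}\big)(z-\zeta).$$
For large $A$, this function has a unique, nondegenerate minimum at $0$. To see this, note that each $F_j-F_j(0)$ is bounded below by a positive multiple of $\min\{|z|^2,1\}$. The sum of exponentials is smooth, even and bounded, so it varies by at most a multiple of the same quantity.

By symmetry, $H_i=\nabla^2W_i(0)=A\nabla^2F_i(0)+bI$, where $b$ is independent of $A$ and $i$. Let $\rho=\frac1d\sum_i\delta_{H_i}$. Its mean $\bar H$ is scalar, while the $H_i$ are not. Lemma B.2 gives
$$\gamma_0:=\frac{Q_d(\det\bar H)^{1/d}}{q(\rho)}>1,\qquad\gamma_0\ge\frac{(\det\bar H)^{1/d}}{\Gamma(2+2/d)(\det H_1)^{1/d}} .$$
For the Student kernel, $\gamma_0\to\infty$ as first $A\to\infty$ and then $a\to1$. It remains to construct inputs whose gain approaches $\gamma_0$.

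**Step 2: spreading the positions.** For $y$ near $0$, set
$$W_{i,y}(z)=W_i(z)+\sum_j\alpha_{ij}(y)\big(\varphi(z-ae_j)-\varphi(z+ae_j)\big).$$
The $d$ differences have linearly independent gradients at $0$. There are therefore smooth coefficients, with $\alpha_{ij}(0)=0$, that make $y$ a critical point. We can write
$$W_{i,y}(z)=\sum_\zeta\big(w_{i\zeta}(y)\,\varphi+e^{-\varphi}\big)(z-\zeta),\qquad\sum_\zeta w_{i\zeta}(y)=2A+2d .$$
Fix $\varepsilon>0$, and let $Y$ be a small closed ball about $0$. For $y\in Y$, the weights are at least $1/2$, so these functions are uniformly coercive. They are also close to $W_i$ in $C^2_{\rm loc}$. Hence $y$ is the unique minimizer of $W_{i,y}$, and
$$(1-\varepsilon)H_i\prec\nabla^2W_{i,y}(y)\prec(1+\varepsilon)H_i.\tag{13}$$

**Step 3: the input.** Choose disjoint compact pieces in $\mathbb R^p$: a cube $X_\zeta$ for each anchor, and a translate $X_i$ of $Y\times[0,1]^{p-d}$ for each $i\le d$. For small $t>0$, let $\mu_t$ be uniform on each piece. It gives mass $(1-t)/(2d)$ to each $X_\zeta$ and mass $t/d$ to each $X_i$. Writing $y$ for the $Y$-coordinate of $x\in X_i$, define $C_X$ symmetrically by
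$$C_X=\begin{cases}e^{-\varphi(\zeta-\zeta')}&\text{on }X_\zeta\times X_{\zeta'},\ \zeta\ne\zeta',\\ b_\zeta(t)&\text{on }X_\zeta\times X_\zeta,\\ w_{i\zeta}(y)&\text{on }X_i\times X_\zeta,\\ 1&\text{on }X_i\times X_j.\end{cases}$$
All points of the pieces $X_i$ have the same degree. Choose the constants $b_\zeta(t)$ so that the anchor pieces have this degree too. As $t\to0$,
$$b_\zeta(t)\to2A+2d-\sum_{\zeta'\ne\zeta}e^{-\varphi(\zeta-\zeta')}>1 .$$
For small $t$ we thus have an input of type (N) with constant degree. Its similarity is bounded above and away from zero, uniformly in $t$.

**Step 4: all optimal embeddings.** Take any sequence $t\to0$ and any optimal embeddings $f_t$. By Appendix A.2, they are uniformly bounded after translation. Pass to a subsequence along which their plans converge.

The limit plan minimizes the loss for $t=0$. For that loss, sending $X_\zeta$ to $\zeta$ minimizes the integrand for every pair of samples, and the minimizing distance is unique for every pair. The limit plan must therefore reproduce the distances $|\zeta-\zeta'|$, including zero distance within each piece. Isometries change neither $K$ nor $K^{\rm seq}$, so we may assume that it sends $X_\zeta$ to $\zeta$.

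On $X_\zeta$, the function $V_{\pi_{f_t}}(x,\cdot)$ does not depend on $x$. It is real-analytic and nonconstant, so its minimizers form a null set. The anchor pieces thus contribute to neither constant.

On $X_i$, the functions $V_{\pi_{f_t}}$ converge, locally uniformly with all derivatives, to $W_{i,y}/(2d)$ plus a function of $x$. The bounded minimizers $f_t(x)$ therefore converge uniformly to $y$, after modification on a null set. By the implicit function theorem, the convergence holds in $C^1$. As in Lemma C.3(c), the law of $f_t(x)$ given $x\in X_i$ converges in total variation to the uniform law on $Y$. For small $t$, the Hessians multiplied by $2d$ obey the bounds (13).

Put $v=|Y|^{2/d}/(2d)$. The monotonicity and continuity of $K$ give
$$(1-\varepsilon)\,v\,q(\rho)\le\liminf\frac{K(f_t)}t\le\limsup\frac{K(f_t)}t\le(1+\varepsilon)\,v\,q(\rho),$$
and Fatou's lemma gives
$$\liminf\frac{K^{\rm seq}(f_t)}t\ge(1-\varepsilon)\,v\,Q_d(\det\bar H)^{1/d}.$$
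The original sequence was arbitrary. For small $t$, every optimal embedding $f$ therefore satisfies $K(f)>0$ and $K^{\rm seq}(f)\ge(1-3\varepsilon)\gamma_0K(f)$. Since the minimum $K_*$ is attained, it is positive. Taking $\varepsilon$ small proves items 2 and 3. ∎

### D.3 Proof of Theorem 4.3

Suppose that a sequence of schemes satisfies $t_i:=n_i\Delta_i^{d/2}r_i^{p-d}\to0$. By (1) in dimension $p$, the radius $r_i$ is at least a positive constant times $n_i^{-1/p}$. So $n_ir_i^{p-d}$ is bounded away from zero. Define $\tau_i>0$ by
$$n_i\,\tau_i^d\,r_i^{p-d}=\sqrt{t_i}+1/i .$$
Then $\tau_i\to0$ and $\Delta_i/\tau_i^2\to0$. Along a subsequence, the plans $\pi_i$ converge to $\pi_f$ for some $f\in\mathcal F$.

Since $K(f)\ge K_*>0$, there is a regular point. Apply Lemma C.3 there with $\varepsilon=1/6$, and put $S=U\cap f^{-1}(W)$. Then $\mu(S)>0$. Lemma C.2, with $M=1$ and $\eta=\lambda\mu(S)/4$, provides fields $G_i$ and hence maps $f_i$. It gives
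$$\limsup_i\int\Lambda_1(G_i/\tau_i,H_+)\,d\pi_i\le\lambda\mu(S)/4.\tag{14}$$

Let $\bar x_k=\mathbb E[x\mid k]$ and fix $A>0$. By Lemma C.3(b), each set
$$\{x\in U:\ |f_i(x)-z_k|\le\tau_i,\ |x-\bar x_k|\le Ar_i\}$$
has Lebesgue measure $O(\tau_i^d(Ar_i)^{p-d})$. The union of these $n_i$ sets has Lebesgue measure tending to zero, and hence $\mu$-measure tending to zero. By Markov's inequality, $|x-\bar x_k|>Ar_i$ has probability at most $A^{-2}$. Since $A$ is arbitrary,
$$\pi_i\big(x\in S,\ |z-f_i(x)|\le\tau_i\big)\to0 .$$
By (12) and Lemma C.3(a), the integrand in (14) is then at least $\lambda/2$ on a set of mass $\mu(S)-o(1)$. This contradicts (14) and proves the inequality.

For sharpness, let $f\in\mathcal F$ be Lipschitz. Label $x$ by its cell in a grid of mesh $b$ in $\mathbb R^p$, together with the cell of $f(x)$ in a grid of mesh $a$ in $\mathbb R^d$. Use the center of the second cell as the prototype. The number of labels is $O(b^{-p}(b/a)^d)$, and the radius is $O(b)$. Since the first term of (4) vanishes at $f$, the excess is $O(a^2)$. ∎
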